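# Nonparametric undirected graphical model selection under unknown measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding independent noise to the coordinates of a random vector generally destroys its conditional independences. We show that the graph can still be recovered when the noise laws are unknown and differ across coordinates. For pairwise models with bounded, uniformly continuous interactions and left tails lighter than Gaussian, the noisy law determines the graph, although it need not determine the signal law. For positive $\beta$-Hölder pairwise densities on a cube, with $\beta>2$ and bounded degree, the minimax edge strength for exact recovery has order $\{\log(\sigma\ell)/\ell\}^{\beta-2}$ whenever this is small. Here $\ell=\log(n/\log D)$, $n$ is the sample size, $D$ is the dimension, and $\sigma\ge1$ bounds a quantile of the noise. The lower bound holds for known Gaussian noise, so ignorance of the noise costs only a constant factor in edge strength. For fixed edge strength and noise scale, $O(\log D)$ observations and $O(D^2\log D)$ operations suffice. With higher-order interactions the graph is not identifiable in general. Our estimator then finds the edges that stay strong when the other variables are at their lower endpoints.

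**Keywords:** Deconvolution, Measurement error, Minimax rates, Model selection consistency, Undirected graphical models

## 1. Introduction

Consider a random vector $\mathbf X=(X_1,\dots,X_D)$ with conditional independence graph $G_0=([D],E_0)$. We observe $n$ independent copies $\mathbf Y^1,\dots,\mathbf Y^n$ of
$$
\mathbf Y=\mathbf X+\boldsymbol\epsilon, \tag{1.1}
$$
where $\epsilon_1,\dots,\epsilon_D$ and $\mathbf X$ are mutually independent. The laws of the $\epsilon_l$ are unknown, and there are no replicates or clean observations. The task is to recover $G_0$.

Kwon et al. (2026) recently studied how much of a graph remains visible after Gaussian smoothing. For smooth positive densities on a cube, they showed that the Hessian of the smoothed log-density separates edges from non-edges if the noise is sufficiently small. This gives a consistent diffusion-based estimator for fixed $D$ and clean training data. It leaves open what can be done when the noise is large, when it is already in the data, and when $D$ grows.

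These questions matter because measurement error changes the target. A noisy measurement of a separating variable no longer separates, so a method designed for clean data estimates the wrong graph. Parametric theory suggests that unknown noise cannot be corrected. Even a Gaussian tree is not identifiable when the noise variances are unknown (Katiyar et al., 2019).

We show that this obstruction disappears for a large nonparametric class.

1. **Identification (Theorem 4.1).** The graph of a pairwise model with bounded, uniformly continuous interactions and left tails lighter than Gaussian is identifiable under arbitrary noise in (1.1). One may also add a Gaussian vector with an unknown dense covariance. No genericity, faithfulness or sparsity condition is needed.
2. **The minimax rate (Theorems 4.3 and 4.4).** For smooth positive pairwise densities on a cube with bounded degree, we determine the weakest recoverable edge up to a constant factor, jointly in $n$, $D$ and the noise scale $\sigma\ge1$. The noise need not have moments, symmetry or a density.
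3. **Nearly quadratic time (Theorem 5.1).** In that class, with fixed edge strength and noise scale, the graph is recovered from $O(\log D)$ observations in time $O(D^2\log D)$. No decay of correlations is assumed.

The pairwise restriction cannot simply be dropped: a path and a triangle can produce the same noisy law (Proposition 4.2). The upper bound nevertheless covers interactions of every order, for edges that are visible on a face of the cube.

Section 2 gives background and Section 3 defines the estimator. Sections 4 and 5 contain the statistical and computational results, and Section 6 concludes. Related work and all proofs are in the Appendix.

### Notations and definitions

We write $[D]=\{1,\dots,D\}$ with $D\ge2$, $\mathrm i=\sqrt{-1}$ and $\bar\beta=\lceil\beta\rceil$. The vector $\mathbf x^{i\to0}$ is $\mathbf x$ with its $i$th entry set to zero. The Hölder norm $\|g\|_\beta$ is the sum of the sup-norms of all derivatives of order at most $\bar\beta-1$ and the $(\beta-\bar\beta+1)$-Hölder seminorms of those of order $\bar\beta-1$. For a complex matrix $\mathbf A$, let $d_1(\mathbf A)$ be its Frobenius distance to the matrices of rank at most one. Positive constants $c,C$ may change from line to line.

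## 2. Preliminaries

### 2.1 Undirected graphical models

A pair $(i,j)$ is absent from $E_0$ exactly when $X_i$ and $X_j$ are independent given all other coordinates. Let $N(i)$ be the set of neighbours of $i$. If $\mathbf X$ has a positive $C^2$ density $p_0$ on $[0,1]^D$, then
$$
(i,j)\notin E_0\iff H_{ij}:=\partial_i\partial_j\log p_0\equiv0 .
$$
Consequently
$$
u_i(\mathbf x)=\log p_0(\mathbf x)-\log p_0(\mathbf x^{i\to0})
$$
depends only on the coordinates in $N(i)\cup\{i\}$. We call $p_0$ *pairwise* if $\log p_0$ is a sum of functions of at most two variables. By the Hammersley–Clifford theorem, this is automatic when $G_0$ has no triangles.

### 2.2 Noise and exponential tilts

For $U\subseteq[D]$, put
$$
M_U(\mathbf s)=\mathbb E e^{-\mathbf s\cdot\mathbf X_U},\qquad
\Phi_U(\boldsymbol\xi)=\mathbb E e^{-\mathrm i\boldsymbol\xi\cdot\mathbf Y_U},\qquad
R_U(\mathbf s)=\frac{M_U(\mathbf s)}{\prod_{l\in U}M_l(s_l)} .
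$$
Independence gives
$$
\Phi_U(\boldsymbol\xi)=M_U(\mathrm i\boldsymbol\xi)\prod_{l\in U}\mathbb E e^{-\mathrm i\xi_l\epsilon_l}. \tag{2.1}
$$
Near the origin, therefore, $R_U(\mathrm i\boldsymbol\xi)=\Phi_U(\boldsymbol\xi)/\prod_l\Phi_l(\xi_l)$. The noise cancels from this ratio.

By Tweedie's formula, the statistic of Kwon et al. (2026) is a rescaled covariance under a tilt $e^{-\mathbf s\cdot\mathbf x-c\|\mathbf x\|^2}p_0(\mathbf x)$. The quadratic term concentrates the variables and so suppresses indirect dependence. The ratio $R_U$ gives access only to tilts with $c=0$. Our starting point is that a strong linear tilt also concentrates a variable whose tail is lighter than Gaussian. We can thus condition on unobserved variables, though only at extreme values. For a pairwise model, any one value of the conditioning variables reveals the edge.

## 3. Tilt-based graphical model selection

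The estimator uses a smoothness $\beta$, a norm bound $K$, a degree bound $\Delta$ and a noise scale $\sigma\ge1$; see Section 4.1. Set
$$
\ell=\log\frac n{\log D},\qquad h_n=\frac{\log(\sigma\ell)}{\ell},\qquad m=2\Delta+2,
$$
$$
k=\left\lfloor\frac{1}{136\,m^2(8+\bar\beta)\,h_n}\right\rfloor,\qquad
\rho=(8+\bar\beta)k,\qquad L=17m\rho .
$$
Let $\Xi=\{r/(2\sigma L):r=0,\dots,L\}$, and let $\widehat\Phi_U$ be the empirical version of $\Phi_U$. The constants $b,c_*,C_*$ below depend only on $(\beta,K,\Delta)$ and are specified in Appendix B.3.

Fix $i\ne j$ and $S\subseteq[D]\setminus\{i,j\}$ with $|S|\le2\Delta$. Let $U=\{i,j\}\cup S$ and $w_\mu=b+2\pi\mathrm i\mu$. We estimate $R_U$ on
$$
\mathcal Z=\{(w_\mu,w_\nu,rk\mathbf 1_S):\ |\mu|,|\nu|\le k,\ r\in[\bar\beta]\},
$$
where $\mu,\nu$ are integers.

Let $\Pi$ consist of the polynomials $\sum_{\boldsymbol\alpha}c_{\boldsymbol\alpha}\mathbf s^{\boldsymbol\alpha}/\boldsymbol\alpha!$ of degree at most $\lceil\ell\rceil$ in each variable, with $c_{\boldsymbol\alpha}\in[-1,1]$. Solve, to accuracy $e^{-\ell/4}$ in the objective, the convex program
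$$
\min_{P,Q\in\Pi}\ \max_{\boldsymbol\xi\in\Xi^U}
\Big|\widehat\Phi_U(\boldsymbol\xi)Q(\mathrm i\boldsymbol\xi)-P(\mathrm i\boldsymbol\xi)\prod_{l\in U}\widehat\Phi_l(\xi_l)\Big|
\quad\text{subject to}\quad
\operatorname{Re}\Big\{Q(\mathbf s)\prod_{l\in U}s_l\Big\}\ge c_*\ \text{ on }\mathcal Z. \tag{3.1}
$$
Put $\widehat R_U=P/Q$. Let $a_1,\dots,a_{\bar\beta}$ solve the Vandermonde system $\sum_r a_rr^{-v}=\mathbb 1\{v=0\}$ for $0\le v<\bar\beta$. Define
$$
\widehat\Gamma_{\mu\nu}=\frac1{w_\mu w_\nu}\sum_{r=1}^{\bar\beta}a_r\widehat R_U(w_\mu,w_\nu,rk\mathbf 1_S),
\qquad T_{ij}(S)=d_1(\widehat{\boldsymbol\Gamma}). \tag{3.2}
$$
The sum over $r$ extrapolates to an infinite tilt, which sets $\mathbf X_S=\mathbf 0$. Independence of $X_i$ and $X_j$ there makes the limiting matrix have rank one.

> **Algorithm 1. Tilt-based graph estimation**
>
> 1. Compute $T_{ij}(S)$ for all $i<j$ and $|S|\le2\Delta$.
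> 2. Put $(i,j)$ in $\widehat E$ if and only if
> $$\min_{|S|\le\Delta}\ \max_{S'\supseteq S,\ |S'|\le2\Delta}T_{ij}(S')>C_*k^{-\beta},$$
> where $S,S'\subseteq[D]\setminus\{i,j\}$.
> 3. Return $\widehat G=([D],\widehat E)$.

The algorithm solves $O(D^m)$ convex programs, each of size polynomial in $\ell$. It estimates neither the signal density nor the noise.

## 4. Selection consistency

### 4.1 Assumptions

Identification requires only the following condition.

**(L)** The law of $\mathbf X$ is proportional to $\exp\{\sum_{i<j}f_{ij}(x_i,x_j)\}\prod_l\lambda_l(\mathrm dx_l)$, where the $\lambda_l$ are probability measures on $\mathbb R$ and the $f_{ij}$ are bounded and uniformly continuous. Moreover, $\log\mathbb Ee^{-tX_l}=o(t^2)$ as $t\to\infty$ for each $l$.

The variables may be continuous, discrete or mixed. The tail condition holds if they are bounded below, or if $\mathbb P(X_l<-x)\le Ce^{-x^r}$ for all $x>0$ and some $r>2$.

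For rates we use two further conditions.

**(S)** $\mathbf X$ has a positive $C^2$ density on $[0,1]^D$, its graph has degree at most $\Delta$, and $\max_i\|u_i\|_\beta\le K$. Here $\beta>2$, $K>0$ and $\Delta\ge1$.

**(N)** Each $\epsilon_l$ lies with probability at least $2/3$ in some unknown interval of length $2\sigma$, where $\sigma\ge1$.

Condition (S) is a local form of the assumption of Kwon et al. (2026). For fixed $D$ it follows from theirs after rescaling the cube. Every noise law satisfies (N) for some $\sigma$, and $\mathcal N(0,\sigma^2)$ satisfies it with that same $\sigma$.

Fix $\gamma\in(0,1)$ and let $I=[(1-\gamma)/2,(1+\gamma)/2]$. The strength of an edge is
$$
\kappa_{ij}=\frac1{\gamma^2}\int_{I^2}|H_{ij}(x_i,x_j,\mathbf 0)|\,\mathrm dx_i\,\mathrm dx_j .
$$
If $p_0$ is pairwise, or if $(i,j)$ lies in no triangle, then $H_{ij}$ does not depend on the other coordinates. In those cases $\kappa_{ij}$ is the averaged Hessian used by Kwon et al. (2026), up to rescaling.

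### 4.2 Edge identification under arbitrary noise

**Theorem 4.1.** *Let $\mathbf X$ and $\widetilde{\mathbf X}$ satisfy (L), and suppose that*
$$
\mathbf X+\boldsymbol\epsilon+\mathbf W\ \overset d=\ \widetilde{\mathbf X}+\widetilde{\boldsymbol\epsilon}+\widetilde{\mathbf W}.
$$
*On each side, assume that the three vectors are independent, that the second has independent coordinates with arbitrary laws, and that the third is Gaussian with an arbitrary, possibly zero, covariance. Then $\mathbf X$ and $\widetilde{\mathbf X}$ have the same conditional independence graph.*

The next result marks the limits of this statement.

**Proposition 4.2.** *In each case below there are two distinct positive real-analytic densities which, with suitable bounded noises, give the same law of $\mathbf Y$ in (1.1).*

*(a) Both densities are on $[0,1]^2$, and both graphs consist of one edge.*

*(b) Both densities are on $[0,1]^3$. One graph is a path and the other is a triangle.*

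By (a), one cannot prove Theorem 4.1 by first identifying the signal law. By (b), no estimator is consistent for all densities satisfying (S) when the noise is unknown. The extra edge in (b) has $\kappa_{ij}=0$.

### 4.3 Estimator consistency and optimality

**Theorem 4.3.** *There are constants $c_1,C_1>0$, depending only on $(\beta,K,\Delta,\gamma)$, with the following property. Suppose that (S) and (N) hold, $\ell\ge3$ and $h_n\le c_1$. With probability at least $1-\exp(-\sqrt{n\log D}/8)$, Algorithm 1 satisfies*
$$
\{(i,j):\kappa_{ij}\ge C_1h_n^{\beta-2}\}\ \subseteq\ \widehat E\ \subseteq\ E_0 .
$$

The theorem permits interactions of any order and edges too weak to detect. Neither causes false discoveries.

Let $\mathcal P(\kappa)$ be the class of pairwise densities satisfying (S) with $\kappa_{ij}\ge\kappa$ on every edge. Theorem 4.3 gives exact recovery over $\mathcal P(C_1h_n^{\beta-2})$. This rate cannot be improved.

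**Theorem 4.4.** *There are constants $c_2,c_3>0$, depending only on $(\beta,K,\gamma)$, with the following property. Suppose that $\ell\ge3$, $h_n\le c_2$, and the noise is known to be $\mathcal N(\mathbf 0,\sigma^2\mathbf I_D)$ with $\sigma\ge1$. Then every estimator $\widetilde G$ satisfies*
$$
\sup_{p_0\in\mathcal P(c_3h_n^{\beta-2})}\mathbb P(\widetilde G\ne G_0)\ge\frac14 .
$$

Thus the minimax edge strength for pairwise models has order
$$
\left\{\frac{\log\sigma+\log\log(n/\log D)}{\log(n/\log D)}\right\}^{\beta-2}. \tag{4.1}
$$

Even $\sigma$ need not be known. If (N) holds for some fixed scale and $n/\log D\to\infty$, run the algorithm with $\sigma=\ell$. Condition (N) eventually holds for this choice, and $h_n$ at most doubles.

The theorems also describe how long a graph survives a forward diffusion. The Ornstein–Uhlenbeck process at time $t$ is a rescaling of (1.1) with Gaussian noise of variance $e^{2t}-1$. For $t\ge(\log2)/2$, the threshold for samples taken at that time is $\{(t+\log\ell)/\ell\}^{\beta-2}$, as long as this is small. The Hessian characterization of Kwon et al. (2026) is proved only at smaller times.

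## 5. Computation in nearly quadratic time

For pairwise models, a greedy screening step removes the dependence of the exponent of $D$ on $\Delta$.

**Theorem 5.1.** *Fix $\beta,K,\Delta,\gamma,\sigma$ and $\kappa>0$. There are a constant $C_2$ and an algorithm, depending only on these parameters, with the following property. For every $D$, every $p_0\in\mathcal P(\kappa)$ and every noise satisfying (N), the algorithm uses $\lceil C_2\log D\rceil$ observations and $O(D^2\log D)$ operations, and returns $G_0$ with probability at least $1-1/D$.*

Arithmetic and evaluations of elementary functions count as unit operations. The screening constants come from a compactness argument and are not explicit.

## 6. Conclusion

For pairwise models satisfying (L), unknown additive noise can hide the distribution but not its graph. Under (S) and (N), a pairwise graph is recoverable at the rate that is optimal for known Gaussian noise, with logarithmic dependence on the dimension.

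Two questions remain. We have not determined how the threshold depends on a growing degree. Also, the rate (4.1) is slow, as Theorem 4.4 shows it must be over Hölder classes, and it would be useful to find natural smaller classes with polynomial rates.

# Appendix

## A. Related work and illustrative example

### A.1 Related work

With clean data, graph recovery is understood for continuous exponential families (Shah et al., 2021; Smedira et al., 2026) and for nonparametric poly-forests (Gao et al., 2025). With corrupted data, Loh and Wainwright (2012) treat Gaussian models and Goel et al. (2019) treat Ising models. Both correct for a corruption mechanism that is known or can be estimated. With unknown noise variances, Katiyar et al. (2019) recover a Gaussian tree only up to exchanging leaves with their neighbours. We know of no earlier exact recovery guarantee for nonparametric models on graphs with cycles under unknown noise of arbitrary size.

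The closest work is Gassiat et al. (2022). They identify a light-tailed multivariate signal under unknown noise, up to translation, subject to a dependence condition on its Laplace transform. That condition necessarily excludes examples like Proposition 4.2(a). Our bounds are uniform over classes containing such examples.

Several ingredients are borrowed. Cancelling the noise by cross-multiplying characteristic functions comes from Gassiat and Rousseau (2016) and Gassiat et al. (2022). Continuation from low frequencies, and the resulting resolution $\log\log n/\log n$, appear in Meister (2007). The search over nested conditioning sets follows Bresler et al. (2013). The entropy bound for greedy screening follows Bresler (2015) and Hamilton et al. (2017). The lower bound uses standard moment matching, as in Wu and Yang (2020). Conditioning at extreme values resembles identification at infinity in econometrics (Chamberlain, 1986), although here the conditioning variables are unobserved.

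### A.2 Illustrative example: proof of Proposition 4.2

Let $c_r(z)=\cos(2\pi rz)\mathbb 1_{[0,1]}(z)$ and $v(x)=x-1/2$. The density
$$
p(\mathbf x)=\{1+v(x_1)c_1(x_3)\}\{1+v(x_2)c_1(x_3)\},\qquad \mathbf x\in[0,1]^3,
$$
has graph $1-3-2$. As a function of $x_3$ it lies in the span of $c_0,c_1,c_2$.

Let $\mathcal T$ be convolution in $x_3$ with $\delta_0+6\pi\theta\sin(6\pi z)\mathbb 1_{z\ge0}\,\mathrm dz$. Direct integration gives
$$
\mathcal Tc_r=c_r+\frac{9\theta}{9-r^2}(c_r-c_3),\qquad r=0,1,2 .
$$
The left side vanishes for $z>1$ by trigonometric orthogonality. For small $\theta>0$, therefore, $q=\mathcal Tp/(1+\theta)$ and $\nu=\mathcal Tc_0/(1+\theta)$ are positive analytic probability densities on $[0,1]^3$ and $[0,1]$.

Convolutions on a half-line commute, so $p*\nu=q*c_0$ in the third coordinate. Thus $p$ with noise $\nu$ and $q$ with uniform noise are indistinguishable, with no noise in the other coordinates. However,
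$$
q(x_1,x_2,\tfrac14)=1-\frac{2\theta}{5(1+\theta)}v(x_1)v(x_2)
$$
is not a product, so $(1,2)$ is an edge of $q$. The other two edges persist for small $\theta$. This proves (b). Integrating out $x_2$ proves (a). ∎

## B. Proofs

### B.1 Proof outlines

For Theorem 4.1, analytic continuation identifies $R_{[D]}$ at all nonnegative tilts. Along a suitable sequence of tilts, all coordinates except $i$ and $j$ concentrate. A cross-ratio then detects the interaction between those two.

For Theorem 4.3, Lemma B.2 makes the continuation quantitative. Lemma B.3 shows that $\widehat{\boldsymbol\Gamma}$ approximates the Fourier matrix of a two-dimensional slice of the density, multiplied on each side by an unknown diagonal matrix. These factors are well conditioned, so they change the distance from rank one only by a constant factor. Lemma B.4 relates that distance to the Hessian.

### B.2 Proof of Theorem 4.1

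Write $M=M_{[D]}$ and $R=R_{[D]}$, and use tildes for the second model. The law of $\mathbf X$ has a density bounded above and below with respect to $\bigotimes_l\lambda_l$. Hence $M$ is continuous on $\{\operatorname{Re}s_l\ge0\text{ for all }l\}$ and holomorphic in each variable on the open half-plane. Also, $R$ is bounded above and below on $[0,\infty)^D$.

*Step 1: the ratio is identified.* Let $\Sigma(\mathbf s)=\sum_{l<l'}\operatorname{Cov}(W_l,W_{l'})s_ls_{l'}$. Divide the joint characteristic function of the observation by the product of its marginals. This gives
$$
e^{\Sigma(\mathbf s)}M(\mathbf s)\prod_l\widetilde M_l(s_l)
=e^{\widetilde\Sigma(\mathbf s)}\widetilde M(\mathbf s)\prod_lM_l(s_l)
$$
for purely imaginary $\mathbf s$ near zero.

A function holomorphic on a half-plane that extends continuously by zero to a boundary segment vanishes identically, by Schwarz reflection. Applying this one variable at a time extends the identity to $[0,\infty)^D$. There $\Sigma-\widetilde\Sigma=\log(\widetilde R/R)$ is bounded. A quadratic form bounded on the orthant is zero, so $R=\widetilde R$.

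Fix $i\ne j$ and list these coordinates first. For $u,v,t\ge0$, let
$$
\mathcal C_t(u,v)=\frac{M(u,v,t\mathbf 1)\,M(0,0,t\mathbf 1)}{M(u,0,t\mathbf 1)\,M(0,v,t\mathbf 1)} .
$$
This expression is unchanged when $M$ is replaced by $R$. It is therefore the same in both models.

*Step 2: the other coordinates concentrate.* Put $\Lambda_l(t)=\log\int e^{-tx}\lambda_l(\mathrm dx)$. Then $\Lambda_l''(t)$ is the variance of the tilted law $\lambda_l^t\propto e^{-tx}\lambda_l$. Since $\sum_l(\Lambda_l+\widetilde\Lambda_l)=o(t^2)$, its second derivative has lower limit zero. Choose $t_r\to\infty$ along which all these variances tend to zero, in both models.

Let $\mathbf z^r$ be the mean of $\bigotimes_{l\ne i,j}\lambda_l^{t_r}$, and let $f=\sum_{l<l'} f_{ll'}$. Boundedness and uniform continuity give, uniformly in $(x,y)$,
$$
\int e^{f(x,y,\mathbf z)}\prod_{l\ne i,j}\lambda_l^{t_r}(\mathrm dz_l)
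=e^{f(x,y,\mathbf z^r)}+o(1)
=e^{f_{ij}(x,y)}A_r(x)B_r(y)+o(1).
$$
The functions $A_r,B_r$ lie between fixed positive constants. Along a subsequence they converge weakly in $L^2(\lambda_i)$ and $L^2(\lambda_j)$ to functions $A,B$ with the same bounds. Their tensor products then converge weakly in $L^2(\lambda_i\otimes\lambda_j)$. Since $e^{-ux-vy+f_{ij}(x,y)}$ belongs to that space,
$$
\mathcal C_{t_r}(u,v)\longrightarrow\frac{\mathcal L(u,v)}{\mathcal L(u,0)\mathcal L(0,v)},
$$
where $\mathcal L$ is the Laplace transform of the probability measure $\pi\propto e^{f_{ij}}AB\,\lambda_i\otimes\lambda_j$.

*Step 3: conclusion.* By uniqueness of Laplace transforms, the limit is identically one exactly when $\pi$ is a product measure. This holds exactly when $f_{ij}$ is almost everywhere a sum of univariate functions, which is equivalent to $(i,j)\notin E_0$. Pass to a further subsequence to apply the same argument to $\widetilde{\mathbf X}$. The two limits coincide, so the graphs agree. ∎

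### B.3 Proof of Theorem 4.3

Constants here depend only on $(\beta,K,\Delta)$, and also on $\gamma$ from Lemma B.4 onwards. Taking $c_1$ small makes both $k$ and $\ell$ larger than any prescribed constant. Write $p_U$ for the density of $\mathbf X_U$.

**Lemma B.1.** *Assume (S), and let $q$ be any mixture over $\mathbf x_{-U}$ of the conditional densities $p_0(\cdot\mid\mathbf x_{-U})$. Then $\|q\|_\beta\le C$ and $q\ge1/C$, where $C=C(\beta,K,|U|)$. If $U\supseteq N(i)\cup\{i\}$, then $q(\mathbf x)=e^{u_i(\mathbf x)}q(\mathbf x^{i\to0})$.*

*Proof.* Set the coordinates in $U$ to zero one at a time. This writes $\log p_0(\mathbf x_U,\mathbf x_{-U})-\log p_0(\mathbf 0,\mathbf x_{-U})$ as a sum of $|U|$ restrictions of the functions $u_l$. Its Hölder norm in $\mathbf x_U$ is at most $|U|K$. Exponentiating and normalizing proves the bounds for each conditional density. The last identity holds for each of them by the definition of $u_i$. All three properties are preserved by mixing. ∎

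Integration by parts gives
$$
sM_l(s)=p_l(0)-p_l(1)e^{-s}+\int_0^1p_l'(x)e^{-sx}\,\mathrm dx .
$$
By Lemma B.1 we can choose $b\ge1$ so that
$$
\left|\frac{sM_l(s)}{p_l(0)}-1\right|\le\frac1{4m}\qquad\text{if }\operatorname{Re}s\ge b. \tag{B.1}
$$
Since $e^{1/4}-1<1/2$, we can then choose $c_*>0$ so that
$$
\operatorname{Re}\prod_{l\in U}s_lM_l(s_l)\ge2c_*\qquad\text{if }|U|\le m\text{ and all }\operatorname{Re}s_l\ge b. \tag{B.2}
$$
For $k\ge b$, each coordinate of a point of $\mathcal Z$ has real part at least $b$ and modulus at most $\rho$. The definition of $k$ also gives
$$
\rho\le\frac{\ell}{136m^2\log(\sigma\ell)},\qquad mL\log(8e\sigma\rho)\le\frac\ell8. \tag{B.3}
$$

Let $\delta=e^{-\ell/4}$. Let $\mathcal E$ be the event that $|\widehat\Phi_U-\Phi_U|\le\delta$ on $\Xi^U$ for all $|U|\le m$. We have $n\delta^2=\sqrt{n\log D}=e^{\ell/2}\log D$ and $L\le\ell$. Hoeffding's inequality for the real and imaginary parts yields, for large $\ell$,
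$$
\mathbb P(\mathcal E^c)\le4m\{D(L+1)\}^me^{-n\delta^2/4}\le e^{-\sqrt{n\log D}/8}. \tag{B.4}
$$

**Lemma B.2.** *On $\mathcal E$, we have $\max_{\mathcal Z}|\widehat R_U-R_U|\le C\rho^{2m}e^{-\rho}$.*

*Proof.* Let $P^\circ,Q^\circ$ be the Taylor polynomials of $M_U$ and $\prod_lM_l$, of degree $\lceil\ell\rceil$ in each variable. They belong to $\Pi$ because all moments lie in $[0,1]$. On the polydisc of radius $\rho$, their errors are at most
$$
me^{m\rho}(e\rho/\ell)^\ell\le me^{-3\ell}.
$$
By (B.2) and $\rho^m\le e^\ell$, the pair $(P^\circ,Q^\circ)$ is feasible in (3.1). By (2.1), its objective value on $\mathcal E$ is at most $C\delta$. The same bound therefore holds for the computed pair $(P,Q)$.

Condition (N) implies, for $|\xi|\le1/(2\sigma)$,
$$
|\mathbb Ee^{-\mathrm i\xi\epsilon_l}|\ge\tfrac23\cos\tfrac12-\tfrac13\ge\tfrac14. \tag{B.5}
$$
Members of $\Pi$ are bounded by $\exp(\sum_l|s_l|)$. Replace $\widehat\Phi$ by $\Phi$ in the objective and divide by the noise factor in (2.1). This shows that the entire function $\Psi=M_UQ-P\prod_lM_l$ satisfies
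$$
|\Psi|\le C\delta\ \text{ on }(\mathrm i\Xi)^U,\qquad |\Psi(\mathbf s)|\le2\exp\Big(2\sum_l|s_l|\Big).
$$

Let $\mathcal I$ be univariate Lagrange interpolation at the nodes $\mathrm i\Xi$. For $|s|\le\rho$, the moduli of its basis polynomials sum to at most
$$
\sum_{r=0}^L\frac{(2\rho)^L(2\sigma L)^L}{r!(L-r)!}\le(8e\sigma\rho)^L .
$$
For entire $f$, Hermite's remainder formula on the circle of radius $8\rho$ gives
$$
\sup_{|s|\le\rho}|f-\mathcal If|\le\frac87\Big(\frac27\Big)^{L+1}\sup_{|s|\le8\rho}|f|\le3^{-L}\sup_{|s|\le8\rho}|f| .
$$
In particular, $\mathcal I$ has norm at most two from the larger disc to the smaller.

With $d=|U|$, write $1-\mathcal I_1\cdots\mathcal I_d=\sum_r\mathcal I_1\cdots\mathcal I_{r-1}(1-\mathcal I_r)$, where $\mathcal I_r$ acts on the $r$th variable. Each summand acts on each variable at most once. On the polydisc of radius $\rho$, it follows that
$$
|\Psi|\le C(8e\sigma\rho)^{mL}\delta+2^{m+1}3^{-L}e^{16m\rho}\le Ce^{-\rho},
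$$
by (B.3) and $L=17m\rho$. Finally, $R_U-\widehat R_U=\Psi/(Q\prod_lM_l)$. On $\mathcal Z$, both factors in the denominator have modulus at least $c_*\rho^{-m}$. ∎

Define
$$
g(x,y)=e^{-b(x+y)}\,\frac{p_U(x,y,\mathbf 0_S)}{\prod_{l\in S}p_l(0)} .
$$
Let $\mathbf F=(F_{\mu\nu})_{|\mu|,|\nu|\le k}$ be its matrix of Fourier coefficients on $[0,1]^2$. By Lemma B.1, $\|g\|_\beta\le C$ and $g\ge1/C$.

**Lemma B.3.** *There is a constant $C_*$ such that, on $\mathcal E$,*
$$
c\,d_1(\mathbf F)-C_*k^{-\beta}\le T_{ij}(S)\le C\,d_1(\mathbf F)+C_*k^{-\beta}.
$$

*Proof.* For real $t\ge k$, set
$$
g_t(x,y)=e^{-b(x+y)}\,
\frac{t^{|S|}\int_{[0,1]^S}p_U(x,y,\mathbf z)e^{-t\sum_lz_l}\,\mathrm d\mathbf z}
{t^{|S|}\int_{[0,1]^S}\prod_{l\in S}p_l(z_l)\,e^{-t\sum_lz_l}\,\mathrm d\mathbf z},
$$
with $g_t=g$ if $S$ is empty. Its $(\mu,\nu)$ Fourier coefficient is
$$
M_i(w_\mu)M_j(w_\nu)R_U(w_\mu,w_\nu,t\mathbf 1_S).
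$$

Expand both densities in $\mathbf z$ at zero to degree $\bar\beta-1$. The remainders contribute $O(t^{-\beta})$. Extending the monomial integrals to the orthant changes them by $O(e^{-t/2})$. The numerator and denominator are thus polynomials in $1/t$ of degree less than $\bar\beta$, with bounded coefficients, up to $O(t^{-\beta})$.

The constant term of the denominator is bounded below. Hence $g_t$ has an expansion of the same form, uniformly in $(x,y)$, with constant term $g$. The choice of the $a_r$ now gives
$$
\Big\|\sum_ra_rg_{rk}-g\Big\|_\infty\le Ck^{-\beta}.
$$

Let $\mathbf D_l=\operatorname{diag}\{1/(w_\mu M_l(w_\mu))\}$. Bessel's inequality, (B.1) and Lemma B.2 yield
$$
\|\widehat{\boldsymbol\Gamma}-\mathbf D_i\mathbf F\mathbf D_j\|_F\le Ck^{-\beta}+Ck\rho^{2m}e^{-\rho}\le C_*k^{-\beta}.
$$
By (B.1), the matrices $\mathbf D_l$ and their inverses have bounded operator norms. Multiplication by them preserves rank, so $d_1(\mathbf D_i\mathbf F\mathbf D_j)$ is comparable to $d_1(\mathbf F)$. The claim follows because $d_1$ is 1-Lipschitz. ∎

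**Lemma B.4.** *We have $\int_{I^2}|\partial_x\partial_y\log g|\le Ck^2\{d_1(\mathbf F)+k^{-\beta}\}$.*

*Proof.* Put $\eta=d_1(\mathbf F)+k^{-\beta}$, which is bounded by a constant. Fix a closed interval $I'\subset(0,1)$ containing $I$ in its interior. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one near zero and supported in $[-1,1]$. Let $Vg$ be the trigonometric polynomial with coefficients $\chi(\mu/k)\chi(\nu/k)F_{\mu\nu}$.

The function $Vg$ is the convolution of the periodic extension of $g$ with a Schwartz kernel at scale $1/k$. The kernel has integral one and all its other moments vanish. At a point of $(I')^2$, the periodic extension differs from its Taylor polynomial by at most $C\|\mathbf w\|^\beta$ at every displacement $\mathbf w\in\mathbb R^2$. Hence $|Vg-g|\le Ck^{-\beta}$ on $(I')^2$.

Apply the same multiplier to a best rank-one approximation of $\mathbf F$. By Parseval's identity, this gives a product $A(x)B(y)$ within $C\eta$ of $g$ in $L^2((I')^2)$. The expression
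$$
g(x,y)g(x',y')-g(x,y')g(x',y)
$$
vanishes for products, so its $L^2((I')^4)$ norm is at most $C\eta$. Since $g$ is bounded below, there is a point $(x',y')$ for which
$$
f(x,y)=\log\frac{g(x,y)g(x',y')}{g(x,y')g(x',y)}
$$
satisfies $\|f\|_{L^2((I')^2)}\le C\eta$. Moreover, $\|f\|_\beta\le C$ and $\partial_x\partial_yf=\partial_x\partial_y\log g$.

Let $\varphi_k$ be a smooth compactly supported kernel at scale $1/k$, with integral one and vanishing moments of orders $1,\dots,\bar\beta$. For large $k$, in $L^2(I^2)$,
$$
\|\partial_x\partial_yf\|\le\|(\partial_x\partial_y\varphi_k)*f\|+\|\partial_x\partial_yf-\varphi_k*\partial_x\partial_yf\|
\le Ck^2\eta+Ck^{2-\beta}.
$$
The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 4.3.* Work on $\mathcal E$. Whenever the conditioning set contains $N(i)\setminus\{j\}$, Lemma B.1 gives
$$
\partial_x\partial_y\log g(x,y)=H_{ij}(x,y,\mathbf 0). \tag{B.6}
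$$

If $(i,j)\notin E_0$, take $S=N(i)$. For every admissible $S'\supseteq S$, (B.6) shows that $g$ is a product. Thus $d_1(\mathbf F)=0$ and $T_{ij}(S')\le C_*k^{-\beta}$ by Lemma B.3. The pair is not selected.

If $\kappa_{ij}\ge C_1h_n^{\beta-2}$, take any $S$ with $|S|\le\Delta$ and put $S'=S\cup(N(i)\setminus\{j\})$. Lemmas B.3 and B.4 and (B.6) give
$$
T_{ij}(S')\ge ck^{-2}\kappa_{ij}-Ck^{-\beta}.
$$
Since $k$ is comparable to $1/h_n$, this exceeds $C_*k^{-\beta}$ when $C_1$ is large. The pair is selected. The probability bound is (B.4). ∎

### B.4 Proof of Theorem 4.4

*Construction.* Let $r_0=\lceil4/h_n\rceil$ and $\omega=r_0+2\bar\beta+2$. For $x=(1+\cos\theta)/2$ with $\theta\in[0,\pi]$, define
$$
\psi(x)=\sin^{2\bar\beta+1}\theta\,\cos(\omega\theta).
$$
For a polynomial $P$ of degree less than $r_0$, the function $\sin^{2\bar\beta+2}\theta\,P(x)$ is a cosine polynomial of degree less than $\omega$. Changing variables therefore gives $\int_0^1\psi P=0$.

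We have $\mathrm d/\mathrm dx=-(2/\sin\theta)\,\mathrm d/\mathrm d\theta$. By induction and Bernstein's inequality, for $r\le\bar\beta$,
$$
\psi^{(r)}=\sin^{2\bar\beta+1-2r}\theta\;Q_r(\theta),
$$
where $Q_r$ is a trigonometric polynomial of degree at most $\omega+r$ with $\|Q_r\|_\infty\le C\omega^r$. Interpolating between integer orders gives $\|\psi\otimes\psi\|_\beta\le C\omega^\beta$. On $I$, the function $\psi$ makes at least $c\omega$ oscillations of amplitude at least $c$. Hence $\int_I|\psi'|\ge c\omega$.

Let $\varepsilon=c'\omega^{-\beta}$, with $c'$ small in terms of $(\beta,K)$. For each pair $e=(i,j)$, set
$$
p_e(\mathbf x)=1+\varepsilon\psi(x_i)\psi(x_j).
$$
This density satisfies (S) and has the single edge $e$. Since $H_{ij}=\varepsilon\psi'(x_i)\psi'(x_j)/p_e^2$, its strength is at least $c\omega^{2-\beta}\ge c_3h_n^{\beta-2}$. The uniform density also belongs to $\mathcal P(c_3h_n^{\beta-2})$.

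*Divergence.* Let $\mathbb Q_e$ and $\mathbb Q_0$ be the corresponding laws of $\mathbf Y$, and let $\phi$ be the $\mathcal N(0,\sigma^2)$ density. Jensen's inequality gives $(\mathbb 1_{[0,1]}*\phi)(y)\ge\phi(y-1/2)/2$. Therefore
$$
\int\frac{(\psi*\phi)^2}{\mathbb 1_{[0,1]}*\phi}
\le2\iint\psi(x)\psi(x')e^{(x-1/2)(x'-1/2)/\sigma^2}\,\mathrm dx\,\mathrm dx'
\le2\sum_{r\ge r_0}\frac1{r!\,\sigma^{2r}}\le\frac4{r_0!\,\sigma^{2r_0}} .
$$
We have $\sigma r_0\ge4\sigma\ell/\log(\sigma\ell)\ge e\sqrt{\sigma\ell}$. It follows that $r_0!\,\sigma^{2r_0}\ge(\sigma\ell)^{r_0/2}\ge e^{2\ell}$. The divergence $\chi^2(\mathbb Q_e\|\mathbb Q_0)$ is $\varepsilon^2$ times the square of the integral above, so
$$
\mathrm{KL}(\mathbb Q_e^{\otimes n}\|\mathbb Q_0^{\otimes n})\le16ne^{-4\ell}=16e^{-3\ell}\log D<\tfrac14\log D. \tag{B.7}
$$

*Testing.* Suppose that an estimator is correct with probability greater than $3/4$ under all these laws. Under $\mathbb Q_0^{\otimes n}$, some single-edge graph $e$ is then returned with probability at most $1/\{4\binom D2\}\le D^{-2}$. Data processing for this event gives
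$$
\mathrm{KL}(\mathbb Q_e^{\otimes n}\|\mathbb Q_0^{\otimes n})\ge\tfrac34\log D^2-\log2\ge\tfrac12\log D .
$$
This contradicts (B.7). ∎

### B.5 Proof of Theorem 5.1

For an integer $r\ge1$, let $Z_l$ be the list
$$
\big(e^{-\mathrm iY_l/(2\sigma v)}\big)_{v=1}^r,
$$
with real and imaginary parts rounded to the nearest multiples of $1/r$. It takes at most $(2r+1)^{2r}$ values. We write $\mathrm{MI}$ for mutual information.

**Lemma B.5.** *For every $d$ there is an $r$, depending only on $d$ and the fixed parameters, with the following property. Let $p_0\in\mathcal P(\kappa)$, and let (N) hold. Suppose that $i\in A$, $|A|\le d$, $J=N(i)\setminus A$ is nonempty, and $B$ is disjoint from $A\cup J$. Then*
$$
\max_{j\in J}\mathrm{MI}(Z_A;Z_j\mid Z_B)>3/r .
$$

*Proof.* Otherwise there is a counterexample for each $r$. After relabelling and passing to a subsequence, $i,A,J$ are fixed. In the $r$th example, choose a value $z$ of positive probability with
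$$
\sum_{j\in J}\mathrm{MI}(Z_A;Z_j\mid Z_B=z)\le3\Delta/r .
$$
Let $q_r$ be the density of $\mathbf X_{A\cup J}$ given $Z_B=z$. It is a mixture of the kind in Lemma B.1. Since $\beta>2$, a subsequence converges in $C^2$ to a positive density $q$. The pairwise form of $u_i$ passes to the limit, so
$$
\log q=\sum_{j\in J}f_j(x_i,x_j)+F_1(\mathbf x_A)+F_2(\mathbf x_{-i}),\qquad
\gamma^{-2}\int_{I^2}|\partial_i\partial_jf_j|\ge\kappa. \tag{B.8}
$$

Conditioning on $Z_B$ changes neither the law of $\boldsymbol\epsilon_{A\cup J}$ nor its independence from $\mathbf X$. Fix $j\in J$ and frequencies in $\{1/(2\sigma v):v\ge1\}$. At these frequencies, the conditional characteristic function of $(\mathbf Y_A,Y_j)$ differs by $o(1)$ from the product of those of $\mathbf Y_A$ and $Y_j$. This follows from Pinsker's inequality and the rounding bound.

By (B.5), the same holds for $(\mathbf X_A,X_j)$. Under $q$ these characteristic functions are entire, and the set of frequencies has an accumulation point. The identity theorem, applied in each variable, shows that $X_j$ is independent of $\mathbf X_A$ under $q$.

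Now put $\bar q(\mathbf x)=q(\mathbf x_A)\,q(\mathbf x_J\mid\mathbf x_{A\setminus\{i\}})$. The densities $q$ and $\bar q$ have the same marginal on $(A\cup J)\setminus\{i\}$. By the independence just proved, they also have the same marginal on each $A\cup\{j\}$. By (B.8), $\log(q/\bar q)$ is a sum of functions of these sets of variables. Hence
$$
\int(q-\bar q)\log(q/\bar q)=0,
$$
and $q=\bar q$. This forces $\partial_i\partial_j\log q=0$ for $j\in J$, contradicting (B.8). ∎

*Proof of Theorem 5.1.* For each $i$, start from $A=\{i\}$ and perform the following round $\Delta$ times. Take $r$ from Lemma B.5, using the current deterministic bound $d$ on $|A|$. Start with $B=\varnothing$. While some $j\notin A\cup B$ has empirical $\mathrm{MI}(Z_A;Z_j\mid Z_B)>2/r$, add one such $j$ to $B$. Then replace $A$ by $A\cup B$.

Suppose that all empirical mutual informations used are accurate to within $1/r$. Each addition increases $\mathrm{MI}(Z_A;Z_B)$ by more than $1/r$. This quantity is at most $2dr\log(2r+1)$, so there are at most $2dr^2\log(2r+1)$ additions. We impose this cap in the algorithm. All set sizes and alphabets are then bounded by constants, whatever the data.

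Hoeffding's inequality applies to the cell probabilities of the polynomially many tuples of bounded size. Together with uniform continuity of entropy, it gives the required accuracy with probability at least $1-1/(2D)$ when $C_2$ is large.

On this event, every $j\notin A\cup B$ has $\mathrm{MI}(Z_A;Z_j\mid Z_B)\le3/r$ at the end of a round. By Lemma B.5, $B$ contains a new neighbour of $i$ unless $A$ already contains them all. The final set $A_i$ therefore contains $N(i)$ and has bounded size. Each scan over $j$ takes $O(nD)$ operations, so screening all vertices takes $O(nD^2)$.

Finally, run the test in Algorithm 1 only for $j\in A_i$ with $j>i$, and only with $S,S'\subseteq A_i$. The proof of Theorem 4.3 applies unchanged because $N(i)\subseteq A_i$. For large $C_2$, we have $h_n\le c_1$ and $C_1h_n^{\beta-2}\le\kappa$, and the bound (B.4) is at most $1/(2D)$. There are $O(D)$ programs, each of bounded size and each requiring $O(n)$ operations to set up. The total cost is $O(D^2\log D)$ and the total error probability is at most $1/D$. ∎
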